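# A Short Proof of the Pairwise Similarity Bound Connecting Clustering to Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise clustering needs a similarity between data points, and the generalization error of a classifier can supply one. Yang, Liang, Yan, Wang and Huang [1] bound the error of the plug-in classifier by a sum of density-normalized Gaussian similarities between points with different labels. Their proof uses empirical process theory to establish uniform convergence of three kernel estimators. In this paper, we give a short elementary proof. A deterministic inequality reduces the theorem to the $L_1$ error of one ordinary kernel estimator, which is controlled by a variance computation and McDiarmid's inequality. The resulting bound holds for every sample size, removes a logarithmic factor, and needs no pointwise bounds on the densities. The companion bound for the nearest neighbor classifier follows from the same $L_1$ estimate.

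## 1 Introduction

Pairwise clustering methods look for a partition in which points from different clusters have little similarity. In the framework of [1], a candidate partition serves as the training labels of a classifier, and the similarity is read off from a bound on that classifier's error. The main result, Theorem 1 of [1], provides such a bound for the plug-in classifier. It underlies both the connection to Low Density Separation and the clustering algorithm of that paper.

The existing proofs work in the supremum norm. [1] combines the VC property of the Gaussian kernel with the exponential inequality of Giné and Guillou [2] to obtain uniform rates for the density estimator and the regression estimator. It then constructs a second VC class to handle a generalized density estimator, and passes several times between estimated and true densities in denominators. The earlier work [3] takes the same route. More recently, [4] derives a pairwise bound by Rademacher complexity, but for a different classifier and a different similarity. We know of no other proof of the theorem.

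Our proof never places the true density in a denominator, so it needs no uniform convergence. We compare the sum of similarities directly with the Gini impurity of the smoothed sample. Both depend only on the data, and Lemma 1 bounds their difference for every data set. Probability enters once, through the $L_1$ distance between the smoothed sample and the true distribution. The complete proof of the main theorem is in Sections A.1–A.4.

Several ingredients are classical. Controlling classification error by $L_1$ density error is the approach of [5], and Lemma 2 is the standard $L_1$ estimate, with McDiarmid's inequality [6] applied as in [7]. The bound of the Bayes error by the Gini impurity goes back to [8]. It is also used in [1], as is the Gaussian convolution identity. Inequality (13) is an analogue of the covering lemma of kernel regression [9], which for our pair of bandwidths can be proved without a covering. To our knowledge, Lemma 1 and the reduction of the two pairwise bounds to $L_1$ error are new.

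## 2 Formulation of the Classification Model

As in [1], the labeled data $\mathcal S=\{(\mathbf x_l,\mathbf y_l)\}_{l=1}^n$ are i.i.d. copies of $(X,Y)\in\mathbb R^d\times\{1,\dots,Q\}$, and class $i$ has prior $\pi^{(i)}$ and Lebesgue density $f^{(i)}$. A classifier $F$ trained on $\mathcal S$ has generalization error $R(F)=\Pr[F(X)\ne Y\mid\mathcal S]$. We write

$$g^{(i)}\triangleq\pi^{(i)}f^{(i)},\qquad f\triangleq\sum_i g^{(i)},\qquad \Omega\triangleq\{f>0\},\qquad \theta_{lm}\triangleq\mathbb 1_{\{\mathbf y_l\ne\mathbf y_m\}}.$$

For a vector of functions such as $g=(g^{(i)})_{i=1}^Q$, let $\|g\|_1=\sum_i\int|g^{(i)}|$. If $\tilde g\ge0$ and $\|\tilde g\|_1=1$, the positive and negative parts of $g-\tilde g$ have equal mass, so

$$\|\tilde g-g\|_1=2\sum_i\int_\Omega\big(g^{(i)}-\tilde g^{(i)}\big)_+ .\tag{1}$$

With the Gaussian kernel $K_h(x)=(2\pi h^2)^{-d/2}e^{-\|x\|^2/(2h^2)}$, the kernel estimators are

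$$\hat g_h^{(i)}(x)\triangleq\frac1n\sum_{l}K_h(x-\mathbf x_l)\mathbb 1_{\{\mathbf y_l=i\}},\qquad \hat f_h\triangleq\sum_i\hat g_h^{(i)},\qquad \hat\eta_h^{(i)}\triangleq\frac{\hat g_h^{(i)}}{\hat f_h}.\tag{2}$$

The assumptions of [1] are, for some $\gamma>0$:

**(A)** $f\ge f_{\min}>0$.

**(B)** $f^{(i)}\le f^{(i)}_{\max}$ and $|f^{(i)}(x)-f^{(i)}(z)|\le c_i\|x-z\|^\gamma$ for all $i,x,z$.

We use only the following consequence of them (see A.4), where $|\Omega|$ denotes volume and $V,M$ are finite constants:

**(C)** $|\Omega|\le V$, and $\|g(\cdot+u)-g\|_1\le M\|u\|^\gamma$ for all $u\in\mathbb R^d$.

Working with (C) also keeps the theorem from being vacuous, since no probability density satisfies (A) on all of $\mathbb R^d$. Section 3.1.1 treats the reading in which (A) and (B) are imposed only on $\Omega$.

Throughout, $n\ge1$, $h>0$ and $0<\delta<1$ are arbitrary, and

$$\varepsilon\triangleq\frac1{\sqrt{nh^d}}+h^\gamma+\sqrt{\frac{\log\delta^{-1}}n}.\tag{3}$$

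Unless stated otherwise, constants in $\mathcal O(\cdot)$ depend only on $d,\gamma,Q,V,M$.

## 3 Generalization Bounds

We state the bounds for the two classifiers in this section and prove them in the Appendix.

### 3.1 Generalization Bound for the Plug-In Classifier

The plug-in classifier is $\mathrm{PI}(x)=\arg\max_i\hat\eta_h^{(i)}(x)$, with ties broken by any measurable rule. The sum of similarities introduced in [1] and the Gini impurity of the smoothed sample are, respectively,

$$\hat R_n(\mathrm{PI})\triangleq\frac1{n^2}\sum_{l,m}\frac{\theta_{lm}\,K_{\sqrt2h}(\mathbf x_l-\mathbf x_m)}{\hat f_{\sqrt2h}^{1/2}(\mathbf x_l)\,\hat f_{\sqrt2h}^{1/2}(\mathbf x_m)},\qquad \Gamma_n\triangleq\sum_{i\ne j}\int\frac{\hat g_h^{(i)}\hat g_h^{(j)}}{\hat f_h}.\tag{4}$$

Lemma 1 shows that they are close whenever $\hat f_h$ varies little, on average, over distances of order $h$.

**Lemma 1.** *For any points, any labels and any $h>0$,*

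$$\big|\Gamma_n-\hat R_n(\mathrm{PI})\big|\le2^{d+1}\iint K_{\sqrt2h}(x-z)\,\big|\hat f_h(x)-\hat f_h(z)\big|\,dx\,dz.\tag{5}$$

Combining this with the $L_1$ consistency of $\hat g_h$ (Lemma 2 in the Appendix) gives the main theorem.

**Theorem 1.** *(Error of the Plug-In Classifier) Under (C), with probability at least $1-\delta$,*

$$R(\mathrm{PI})\le\hat R_n(\mathrm{PI})+\mathcal O(\varepsilon).\tag{6}$$

#### 3.1.1 Connection to the Original Statement

**Corollary 1.** *Assume (A) and (B), or merely (C), and fix any $L,E>0$. Whenever the bandwidth satisfies $h_n\le\frac12$, with probability at least $1-Lh_n^E$,*

$$R(\mathrm{PI})\le\hat R_n(\mathrm{PI})+\mathcal O\Big(\sqrt{\frac{\log h_n^{-1}}{nh_n^d}}+h_n^\gamma\Big),\tag{7}$$

*where the constant also depends on $L$ and $E$.*

Theorem 1 of [1] asserts (7) for large $n$, when $h_n\to0$ and $\log h_n^{-1}/(nh_n^d)\to0$. Its probability guarantee is $1-2QLh_n^{E_{\sigma_0^2}}-QLh_n^{E_{\sigma_1^2}}$ for certain positive constants $L,E_{\sigma_0^2},E_{\sigma_1^2}$. It therefore follows from Corollary 1 with $E=E_{\sigma_0^2}$.

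The supplement of [1] also considers (A) and (B) restricted to $\Omega$. In that case (C) still holds, as shown in A.4, provided that

$$|\Omega\setminus(\Omega-u)|\le\mathrm{const}\cdot\|u\|^\gamma\quad\text{for all }u.\tag{8}$$

For $\gamma\le1$ this covers cubes, convex bodies and bounded Lipschitz domains. No proof can dispense with a boundary condition altogether, because the restricted statement is then false.

**Proposition 1.** *There are a distribution with bounded support, satisfying (A) and (B) on $\Omega$ for every $\gamma>0$, and bandwidths with $h_n\to0$ and $\log h_n^{-1}/(nh_n^d)\to0$, for which (7) fails with probability tending to $1$.*

### 3.2 Generalization Bound for the Nearest Neighbor Classifier

Let NN be the nearest neighbor classifier. Let $\mathcal V_l$ be the Voronoi cell of $\mathbf x_l$ in $\mathcal X$, where $\mathcal X$ is either $\mathbb R^d$ or the support of $X$. The corresponding sum in [1] is

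$$\hat R_n(\mathrm{NN})\triangleq\frac1n\sum_{l<m}\theta_{lm}K_h(\mathbf x_l-\mathbf x_m)\Big(\frac{\int_{\mathcal V_l}\hat f_h}{\hat f_h(\mathbf x_l)}+\frac{\int_{\mathcal V_m}\hat f_h}{\hat f_h(\mathbf x_m)}\Big).\tag{9}$$

**Theorem 2.** *(Error of the NN) Under (C), with probability at least $1-3\delta$,*

$$\big|R(\mathrm{NN})-\hat R_n(\mathrm{NN})\big|=\mathcal O(\varepsilon).\tag{10}$$

Taking $3\delta=Lh_n^{E_{\sigma_0^2}}$ gives a two-sided form of Theorem 2 of [1], without its additional covering term.

## 4 Application to Exemplar-Based Clustering

The exemplar-based algorithm of [1] evaluates $\hat R_n(\mathrm{PI})$ at labelings chosen after seeing the data. Such labels need not be i.i.d., so Theorem 1 does not apply to them. Lemma 1 does apply, and its right side does not involve the labels. Suppose that $f$ satisfies (C) with $Q=1$. Then (14) below and Lemma 2 give, with probability at least $1-\delta$,

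$$\max_{\text{all labelings}}\big|\hat R_n(\mathrm{PI})-\Gamma_n\big|=\mathcal O(\varepsilon).$$

Thus the pairwise term of the clustering objective measures the smoothed Gini impurity simultaneously for all partitions, with any number of clusters.

## 5 Conclusion

The pairwise similarity bounds of [1] are consequences of the $L_1$ consistency of kernel density estimation. For the plug-in classifier, one deterministic inequality replaces the VC classes, the uniform convergence results and the generalized kernel density estimator. It also yields a sharper bound under weaker assumptions.

## Appendix: Proofs of Theorems and Lemmas

We use McDiarmid's inequality [6]: if a function $Z$ of $n$ independent random variables changes by at most $b$ when any one of them is changed, then $\Pr[Z-\mathbb EZ\ge t]\le e^{-2t^2/(nb^2)}$ for all $t>0$.

**Lemma 2.** *($L_1$ Consistency of the Kernel Estimator) Assume (C). Let $\phi$ be a square-integrable probability density with $\int\phi(u)\|u\|^\gamma du<\infty$. Let $\hat g$ be the estimator (2) with $\phi_h=h^{-d}\phi(\cdot/h)$ in place of $K_h$. Then $\|\hat g-g\|_1=\mathcal O(\varepsilon)$ with probability at least $1-\delta$, where the constant also depends on $\phi$.*

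### A.1 Proof of Lemma 2

The mean $\bar g=\mathbb E\hat g=\phi_h*g$ satisfies $\|\bar g-g\|_1\le M\int\phi_h(u)\|u\|^\gamma du=\mathcal O(h^\gamma)$. Independence gives $\sum_i\int\operatorname{Var}\hat g^{(i)}\le\|\phi_h\|_2^2/n=\|\phi\|_2^2/(nh^d)$. By (1) and Cauchy–Schwarz,

$$\mathbb E\|\hat g-g\|_1\le2\|\bar g-g\|_1+2\sum_i\int_\Omega\mathbb E\big|\hat g^{(i)}-\bar g^{(i)}\big|\le\mathcal O(h^\gamma)+2\|\phi\|_2\sqrt{\frac{QV}{nh^d}}.$$

Changing one labeled point changes $\|\hat g-g\|_1$ by at most $2/n$. By McDiarmid's inequality, it exceeds its mean by more than $\sqrt{2\log\delta^{-1}/n}$ with probability at most $\delta$. $\square$

### A.2 Proof of Lemma 1

Write $k_l=K_h(\cdot-\mathbf x_l)$, $\hat f=\hat f_h=\frac1n\sum_mk_m$ and $D_l=\hat f_{\sqrt2h}(\mathbf x_l)$. The convolution identity $\int k_lk_m=K_{\sqrt2h}(\mathbf x_l-\mathbf x_m)$ and the definitions give

$$D_l=\int k_l\hat f,\qquad \hat R_n(\mathrm{PI})=\frac1{n^2}\sum_{l,m}\theta_{lm}\int\frac{k_lk_m}{\sqrt{D_lD_m}},\qquad \Gamma_n=\frac1{n^2}\sum_{l,m}\theta_{lm}\int\frac{k_lk_m}{\hat f}.\tag{11}$$

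Since $\sqrt{D_lD_m}$ lies between $D_l$ and $D_m$,

$$\Big|\frac1{\hat f}-\frac1{\sqrt{D_lD_m}}\Big|\le\Big|\frac1{\hat f}-\frac1{D_l}\Big|+\Big|\frac1{\hat f}-\frac1{D_m}\Big|.$$

Bound $\theta_{lm}$ by $1$, use the symmetry in $l$ and $m$, and sum over $m$. This gives the first inequality below, and the second follows from $D_l=\int k_l\hat f$ and $\int k_l=1$:

$$\big|\Gamma_n-\hat R_n(\mathrm{PI})\big|\le2\sum_l\int\frac{k_l\,|D_l-\hat f|}{nD_l}\le2\iint\sum_l\frac{k_l(x)k_l(z)}{nD_l}\,\big|\hat f(z)-\hat f(x)\big|\,dx\,dz.\tag{12}$$

To bound the inner sum, fix $x,z$ and put $w=\frac{x+z}2$, $a_l=e^{-\|\mathbf x_l-w\|^2/(2h^2)}$ and $\kappa=(4\pi h^2)^{-d/2}$. By the parallelogram law,

$$\|x-\mathbf x_l\|^2+\|z-\mathbf x_l\|^2=\tfrac12\|x-z\|^2+2\|\mathbf x_l-w\|^2,\qquad \|\mathbf x_l-\mathbf x_m\|^2\le2\|\mathbf x_l-w\|^2+2\|\mathbf x_m-w\|^2.$$

The first relation gives $k_l(x)k_l(z)=2^dK_{\sqrt2h}(x-z)\,\kappa a_l^2$, and the second gives $nD_l\ge\kappa a_l\sum_ma_m$. Hence

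$$\sum_l\frac{k_l(x)k_l(z)}{nD_l}\le2^dK_{\sqrt2h}(x-z)\sum_l\frac{a_l}{\sum_ma_m}=2^dK_{\sqrt2h}(x-z).\tag{13}$$

Substituting (13) into (12) proves (5). $\square$

### A.3 Proof of Theorem 1

Let $\Delta=\|\hat g_h-g\|_1$. A maximum is at least a weighted average, so

$$R(\mathrm{PI})=\int\sum_{i\ne\mathrm{PI}(x)}g^{(i)}(x)\,dx\le\Delta+\int\Big(\hat f_h-\max_i\hat g_h^{(i)}\Big)\le\Delta+\int\Big(\hat f_h-\sum_i\hat\eta_h^{(i)}\hat g_h^{(i)}\Big)=\Delta+\Gamma_n.$$

By (C) and the triangle inequality, $\|\hat f_h(\cdot+u)-\hat f_h\|_1\le2\Delta+M\|u\|^\gamma$. Integrating against $K_{\sqrt2h}(u)$ and applying Lemma 1,

$$\big|\Gamma_n-\hat R_n(\mathrm{PI})\big|\le2^{d+2}\Delta+\mathcal O(h^\gamma).\tag{14}$$

By Lemma 2 with $\phi=K_1$, we have $\Delta=\mathcal O(\varepsilon)$ with probability at least $1-\delta$, and (6) follows. $\square$

### A.4 Proof of Corollary 1

Assumption (A) gives $|\Omega|\le1/f_{\min}$. Let $c=\sum_i\pi^{(i)}c_i$. By (B) and (1) with $\tilde g=g(\cdot+u)$, we have $\|g(\cdot+u)-g\|_1\le2c|\Omega|\|u\|^\gamma$, so (C) holds. If (A) and (B) are assumed only on $\Omega$, the points $x\in\Omega$ with $x+u\notin\Omega$ contribute at most a further $2\|f\|_\infty|\Omega\setminus(\Omega-u)|$, so (C) holds under (8).

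Now apply Theorem 1 with $\delta=Lh_n^E$, there being nothing to prove if $\delta\ge1$. For $h_n\le\frac12$, the first and third terms of (3) are both $\mathcal O\big(\sqrt{\log h_n^{-1}/(nh_n^d)}\big)$. $\square$

### A.5 Proof of Theorem 2

For $x\in\mathbb R^d$, let $\tilde x$ be the nearest data point, $\tilde y$ its label, and $t(x)=\hat\eta_h^{(\tilde y)}(\tilde x)\in[0,1]$. Grouping (9) by Voronoi cell gives $\hat R_n(\mathrm{NN})=\int_{\mathcal X}(1-t)\hat f_h$, while $R(\mathrm{NN})=\int(f-g^{(\tilde y)})$. Hence

$$\big|R(\mathrm{NN})-\hat R_n(\mathrm{NN})\big|\le\|\hat g_h-g\|_1+\int|\rho|,\qquad \rho\triangleq tf-g^{(\tilde y)}.$$

Let $U=\{x:\|x-\tilde x\|>h\}$, and let $\hat g_B$ be the estimator of Lemma 2 with $\phi$ uniform on the unit ball. Since $|\rho|\le f$ and $\hat g_B$ vanishes on $U$, we have $\int_U|\rho|\le\|\hat g_B-g\|_1$.

Next, the identity $t(x)\hat f_h(\tilde x)=\hat g_h^{(\tilde y)}(\tilde x)$ gives

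$$|\rho(x)|=\Big|\sum_i\big(t(x)-\mathbb 1_{\{i=\tilde y\}}\big)\big(g^{(i)}(x)-\hat g_h^{(i)}(\tilde x)\big)\Big|\le\sum_i\big|g^{(i)}(x)-\hat g_h^{(i)}(\tilde x)\big|.$$

Put $s=h/\sqrt2$, so that $\hat g_h=K_s*\hat g_s$. For $x\notin U$ and any $z$, we have $\|\tilde x-z\|^2\ge\frac12\|x-z\|^2-h^2$, and so $K_s(\tilde x-z)\le2^{d/2}e\,K_h(x-z)$. Therefore, by (C),

$$\int_{U^c}|\rho|\le2^{d/2}e\sum_i\iint K_h(x-z)\big|g^{(i)}(x)-\hat g_s^{(i)}(z)\big|\,dx\,dz\le2^{d/2}e\,\|\hat g_s-g\|_1+\mathcal O(h^\gamma).$$

Applying Lemma 2 to $\hat g_h$, $\hat g_B$ and $\hat g_s$ proves (10). $\square$

### A.6 Proof of Proposition 1

Let $d=1$. Let $\Omega\subset[0,2]$ be a union of intervals of lengths $\ell_k\propto1/(k\log^2k)$ for $k\ge2$, with $\sum_k\ell_k=1$, each followed by a gap of its own length. Take $X$ uniform on $\Omega$ and $Y$ an independent fair coin. Then (A) and (B) hold on $\Omega$ for every $\gamma$, and every classifier has error $\frac12$.

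Fix $h$, and put $s=\sqrt2h$ and $p=K_s*\mathbb 1_\Omega>0$. By the law of large numbers and equicontinuity, $\hat f_s\to p$ uniformly on $[0,2]$ almost surely. The law of large numbers for U-statistics then gives

$$\hat R_n(\mathrm{PI})\to\frac12\iint_{\Omega^2}\frac{K_s(x-z)}{\sqrt{p(x)p(z)}}=\frac12-\frac{J(s)}4,\qquad J(s)\triangleq\iint_{\Omega^2}K_s(x-z)\big(p(x)^{-1/2}-p(z)^{-1/2}\big)^2.$$

The equality uses $\iint_{\Omega^2}K_s(x-z)/p(x)=|\Omega|=1$.

Consider an interval with $\ell_k\ge5s$ and right endpoint $b$, and let $Z$ be standard normal. For $x\in[b-s,b]$ we have $p(x)\le1-\Pr[1<Z<5]<0.85$. For $z\in[b-3s,b-2s]$ we have $p(z)\ge\Pr[|Z|<2]>0.95$. Since $K_s(x-z)\ge K_1(3)/s$ for these pairs, the interval contributes at least a constant times $s$ to $J(s)$. The number of such intervals is of order $1/(s\log^2s^{-1})$, so $J(s)\ge\mathrm{const}/\log^2s^{-1}$ for small $s$.

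Let $h_n\to0$ slowly enough that $nh_n^4\ge1$ and $\Pr\big[\hat R_n(\mathrm{PI})\le\frac12-J(\sqrt2h_n)/8\big]\to1$. With probability tending to $1$, the gap $R(\mathrm{PI})-\hat R_n(\mathrm{PI})$ is then at least $\mathrm{const}/\log^2h_n^{-1}$. The remainder in (7) is $\mathcal O(h_n+h_n^\gamma)$, which is of smaller order. $\square$

With $\Omega=[0,1]$, the same computation gives $J(s)\ge\mathrm{const}\cdot s$. So the restriction $\gamma\le1$ after (8) is needed even for an interval.
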